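# On the Computational Complexity of Estimating Smooth Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate for estimating an $\alpha$-smooth optimal transport map in $\mathbb R^d$ from $n$ samples is known up to logarithms. However, the estimators that attain it either have no running time guarantee, or take $\tilde O(n^5)$ time and require very smooth densities. In this paper, we show that linear time suffices. For every fixed $d$ and $\alpha>1$, we give an estimator that makes one pass over the data, uses $O(n)$ arithmetic operations and sublinear memory, and has risk $O(n^{-2\alpha/(2\alpha+d-2)})$ when $d\ge3$. Both the risk and the running time are then optimal up to constant factors. The densities may be discontinuous, and neither their supports nor $\alpha$ need to be known. The estimator compresses the sample onto interpolation grids and takes $O(\log n)$ gradient steps on the semi-dual objective. Convexity of the potential is maintained by trust regions that shrink in a Sobolev norm while growing in a Hölder norm.

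## I. Introduction

Optimal transport maps are used to align distributions in domain adaptation, generative modeling, and the analysis of cell populations. The basic statistical problem is to recover the map $T_0$ that optimally transports a distribution $P$ to a distribution $Q$, given $n$ unpaired samples from each. Hütter and Rigollet [1] studied this problem when $T_0$ is $\alpha$-Hölder smooth with $\alpha>1$. For $d\ge3$, they proved a minimax lower bound of order $n^{-2\alpha/(2\alpha+d-2)}$ on the squared $L^2(P)$ error and matched it up to a factor of $\log^2n$.

Their estimator minimizes an objective involving convex conjugates over wavelet expansions whose Hessians are constrained at every point. No fast algorithm for this program is known, and much later work has looked for a tractable substitute. Entropic estimators are practical, but their known rates are polynomially slower [2]. Plug-in estimators attain the rate for smooth densities, but require solving a continuous transport problem [3]. Kernel sums of squares attain the rate up to logarithms in $\tilde O(n^5)$ time, provided that the smoothness of the densities exceeds the dimension [4]. To our knowledge, it has remained open how much computation the minimax rate requires.

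In this paper, we answer this question in the model of [1]. In fixed dimension, attaining the rate costs only a constant factor more than reading the sample.

### A. Main Contributions

1. We give a one-pass estimator (Algorithm 1) that spends $O(1)$ operations per sample and $o(n)$ operations afterwards. For $d\ne2$, its risk and running time are optimal up to constants (Theorem 5). For $d=2$, its risk is $O(\log n/n)$. In particular, we remove the factor $\log^2n$ from the upper bound of [1] for $d\ge3$.
2. We obtain the same rate in $O(n)$ time when $\alpha$ is unknown (Theorem 7).
3. We estimate the squared Wasserstein distance to accuracy $\epsilon$ in $O(\epsilon^{-2})$ time whenever $\alpha>1$ and $\alpha\ge d/2-1$ (Corollary 8).
4. Our main technical contribution is a way to obtain geometric convergence although the objective is not strongly convex. It uses an extension operator that is bounded in two norms at once (Proposition 3), and it needs no Hessian constraint after an initial stage of constant size.

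**Table I.** Estimators for $d\ge3$, where $\varepsilon_n^2=n^{-2\alpha/(2\alpha+d-2)}$.

| Estimator | Regularity assumed | Risk | Computation |
|---|---|---|---|
| Wavelet semi-dual [1] | Map, $\alpha>1$ | $\varepsilon_n^2\log^2n$ | No bound given |
| Entropic [2] | Map | Polynomially above $\varepsilon_n^2$ | Sinkhorn scaling of an $n\times n$ matrix |
| Plug-in [3] | Densities, on the torus | $\varepsilon_n^2$ | A continuous transport problem |
| Kernel sums of squares [4] | Densities, of order above $d$ | $\varepsilon_n^2\operatorname{polylog}n$ | $\tilde O(n^5)$ |
| **Algorithm 1** | Map, $\alpha>1$ | $\varepsilon_n^2$ | $O(n)$, one pass |

### B. Related Literature

The statistical theory of [1] has been extended to plug-in estimators [3], [5], [6] and to general function classes [7]. These analyses rest on stability inequalities that compare a transport objective with the squared error of a map. We use such an inequality in (9), applied directly to the empirical measure in the spirit of [3], [6].

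For the scalar problem of estimating $W_2^2(P,Q)$, polynomial time with a dimension-free exponent was obtained for very smooth densities in [8]. More recently, Jacobs and Phillips [9] obtained time $\epsilon^{-\max\{2,(d+1+o(1))/(1+s)\}}$ for $s$-Hölder densities on a cube, with $0<s<1$. Their hypotheses concern the densities and ours concern the map, so neither setting contains the other.

On the algorithmic side, Jacobs and Léger [10] take gradient steps on the semi-dual in the $H^1$ metric. Vacher and Vialard [11] analyze a first-order method for the semi-dual over a constrained class of potentials. We realize the $H^1$ metric through the multilevel frame of Bramble, Pasciak, and Xu [12]. Restarting in shrinking balls is a standard technique [13]. Letting a strong norm grow slowly while a weak norm contracts quickly is the principle of Nash–Moser iteration [14].

To make each step cheaper than a pass over the data, we replace the sample by weights on patchwise interpolation grids and treat the resulting error as an inexact gradient. This device is due to Lee, Lu, and Makur [15], building on Jadbabaie, Makur, and Shah [16]. Here the higher derivatives of the integrands grow with $n$, so we prove the required error bound directly.

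### C. Outline

Section II defines the model. Section III presents the algorithm and states the results. Sections IV and V contain the proofs, and Section VI discusses limitations.

## II. Formal Model and Setup

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $\nabla^ig$ for the tensor of $i$th derivatives of $g$. Function norms are over $\mathbb R^d$ unless a domain or measure is indicated. We let $Pg=\int g\,dP$ and $f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\}$.

For $s>0$ and $k=\lceil s\rceil-1$, the Hölder norm $\|g\|_{\mathcal C^s}$ is the largest of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-Hölder seminorms of those of order $k$. Thus $\mathcal C^m(\mathbb R^d)=W^{m,\infty}(\mathbb R^d)$ for integer $m$. For vector fields, we take the maximum over coordinates.

### B. Problem Statement

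We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, with empirical measures $P_n$ and $Q_n$. By Brenier's theorem [17], the optimal map $T_0$ for the squared Euclidean cost is the gradient of a convex function that pushes $P$ to $Q$. The risk of an estimator $\hat T$ is $\mathbb E\|\hat T-T_0\|^2_{L^2(P)}$. Define

$$
\varepsilon_n(\alpha)^2=\begin{cases}1/n,&d=1,\\ (\log n)/n,&d=2,\\ n^{-2\alpha/(2\alpha+d-2)},&d\ge3,\end{cases}
\qquad
\gamma(\alpha)=\frac d{2\alpha+\max\{d-2,0\}}.
$$

Note that $\gamma(\alpha)<1$ when $\alpha>1$.

Arithmetic operations, comparisons, floors, square roots, and memory accesses have unit cost. Memory is measured in real numbers. The polylogarithmically many tuning parameters, which do not depend on the data, are taken as given.

### C. Assumptions

We work under the assumptions of [1], with a constant $M\ge1$.

1. *(Source)* There is a bounded connected Lipschitz domain $\Omega$ such that $P$ has a density lying in $[1/M,M]$ on $\Omega$ and vanishing elsewhere.
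2. *(Map)* There is an open convex set $\tilde\Omega$ with $\Omega+\mathbb B_{1/M}\subset\tilde\Omega\subset\mathbb B_M$ on which $T_0=\nabla\varphi$, where $M^{-1}I\preceq\nabla^2\varphi\preceq MI$ and $\|T_0\|_{\mathcal C^\alpha(\tilde\Omega)}\le M$. The measure $Q$ is the image of $P$ under $T_0$.

All samples therefore lie in $[-M,M]^d$. No continuity is required of either density.

Fix $1<\alpha_0\le\alpha\le\alpha_1$. When $\alpha$ is known, one may take $\alpha_0=\alpha_1=\alpha$. Also fix $0<\delta<1-\gamma(\alpha_0)$, and let

$$m=\lceil\max\{\alpha_1+2,\;1+2d/\delta\}\rceil .$$

We use three classical properties of $\Omega$, each holding with some constant $C_\Omega$.

- **(D1)** *Poincaré inequality.* If $\bar g$ is the mean of $g$ over $\Omega$, then $\|g-\bar g\|_{L^2(\Omega)}\le C_\Omega\|\nabla g\|_{L^2(\Omega)}$.
- **(D2)** *Stein extension* [18, Ch. VI, Theorem 5]. A single linear operator $\mathrm E$ extends functions from $\Omega$ to $\mathbb R^d$ and has norm at most $C_\Omega$ on each of $H^1$, $L^\infty$, and $W^{m,\infty}$. After multiplying by a cutoff, we may assume that $\mathrm Eg$ is supported in $\mathbb B_{M+2}$.
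- **(D3)** *Thin boundary.* For $s\le1$, the points within distance $s$ of $\partial\Omega$ have volume at most $C_\Omega s$.

A constant is *structural* if it depends only on $d,\alpha_0,\alpha_1,\delta,M$, and $C_\Omega$. The symbols $C$ and $c$, and the constants in $O(\cdot)$, are positive and structural. The algorithm uses structural constants but has no other knowledge of $\Omega$ or $\tilde\Omega$. We assume throughout that $n$ exceeds a structural constant, since otherwise the identity map meets our risk bounds.

## III. Main Results and Discussion

### A. Algorithm

We first replace $\varphi$ by a potential on $\mathbb R^d$ that equals a known quadratic far from the data.

**Lemma 1.** There are structural constants $b,\kappa\ge1$ with the following property. Let $q(x)=b(|x|^2-(M+1)^2)$. Under Assumption 2, there is a function $u_0$ supported in $\mathbb B_{M+2}$, with $\|u_0\|_{\mathcal C^{\alpha+1}}\le C$, such that $f_0=q+u_0$ satisfies

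$$\nabla f_0=T_0\ \text{ on }\Omega,\qquad \kappa^{-1}I\preceq\nabla^2f_0\preceq\kappa I\ \text{ on }\mathbb R^d .$$

**Potentials.** Let $\gamma=\gamma(\alpha)$, $J=\lfloor(\gamma/d)\log_2n\rfloor$, and $h=2^{-J}$. Then

$$h^{-d}\le n^\gamma,\qquad 1/n\le h^\alpha\le C\varepsilon_n(\alpha).\tag{1}$$

Let $B$ be the tensor product cardinal B-spline of degree $m+1$ in each variable. It is supported on $[0,m+2]^d$ and is $m$ times continuously differentiable. Consider the $O(h^{-d})$ indices $\mu=(j,l)$ with $0\le j\le J$, $l\in\mathbb Z^d$, and $\|2^{-j}l\|_\infty\le M+m+5$. We call $j$ the *level* of $\mu$, and define

$$
\psi_{j,l}(x)=2^{j(d/2-1)}B(2^jx-l),\qquad v_\theta=\sum_\mu\theta_\mu\psi_\mu,\qquad f_\theta=q+v_\theta .
$$

This representation is redundant. We measure coefficient vectors by $|\theta|$, which plays the role of an $H^1$ norm, and by

$$|\theta|_*=\max_{j,l}\,2^{j(\alpha+d/2)}|\theta_{j,l}|,$$

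which plays the role of a $\mathcal C^{\alpha+1}$ norm. Define the convex set

$$\Theta=\{\theta:\ (4\kappa)^{-1}I\preceq\nabla^2f_\theta\preceq4\kappa I\text{ on }\mathbb R^d\}.$$

Every $v_\theta$ vanishes outside a fixed cube. Hence, for $\theta\in\Theta$, the functions $f_\theta$, $f_\theta^*$ and their gradients are bounded by $C$ on $[-M,M]^d$.

**Objective.** On $\Theta$, the empirical semi-dual objective and its gradient are

$$
F(\theta)=P_nf_\theta+Q_nf_\theta^*,\qquad G(\theta)_\mu=P_n\psi_\mu-Q_n(\psi_\mu\circ\nabla f_\theta^*).
$$

The function $F$ is convex, because it is a supremum of affine functions of $\theta$.

**Compression.** Partition $[-M,M]^d$ into $O(n^{\gamma+\delta})$ equal cubic patches of side $h'\le hn^{-\delta/d}$. On each patch, place a tensor grid with $m$ equally spaced nodes per axis. Let $\mathcal Z$ be the collection of all nodes, where a node shared by several patches is listed once for each. Let $\ell_z$ equal the tensor product Lagrange polynomial of $z$ on its patch, and zero elsewhere. The algorithm retains only the weights

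$$a_z=P_n\ell_z,\qquad b_z=Q_n\ell_z\qquad(z\in\mathcal Z).\tag{2}$$

Each sample updates $m^d$ weights. In place of $G$, the algorithm uses

$$\tilde G(\theta)_\mu=\sum_{z\in\mathcal Z}\big(a_z\psi_\mu(z)-b_z\psi_\mu(x_z)\big),$$

where $x_z$ is a computed point satisfying $|x_z-\nabla f_\theta^*(z)|\le n^{-2}$.

**Descent.** For a compact convex set $\mathcal D\subset\Theta$ and a starting point in $\mathcal D$, the routine $\mathrm{Descend}(\mathcal D)$ takes $t$ steps

$$\theta\leftarrow\operatorname{proj}_{\mathcal D}\big(\theta-\tilde G(\theta)/L\big)$$

and returns the average of the $t$ new iterates.

The first call uses a polytope $\mathcal D_{\rm init}$ of constant dimension. It consists of the vectors supported on levels $j\le j_0$ that satisfy $|\theta|_*\le R$ and

$$\frac3{4\kappa}\le w^{\mathsf T}\nabla^2f_\theta(x)\,w\le\frac{3\kappa}2\qquad\text{for all }(x,w)\in\mathcal N,\tag{3}$$

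where $\mathcal N$ is a fixed finite set of pairs of a point and a unit vector. The set $\mathcal N$ and the structural constants $R,L,\lambda,r_0,j_0,t$ are chosen in Section V. The constant $C_1$ comes from Proposition 3.

> **Algorithm 1.**
> 1. Compute the weights (2) in one pass over the data.
> 2. Set $\theta_0=\mathrm{Descend}(\mathcal D_{\rm init})$, starting from $0$.
> 3. Let $r_k=r_0\lambda^{-k}$ and $R_k=R(1+2C_1)^k$. Let $K$ be the least $k\ge0$ with $r_k\le h^\alpha$.
> 4. For $k=0,\dots,K-1$, set $\theta_{k+1}=\mathrm{Descend}(\mathcal D_k)$, starting from $\theta_k$, where
> $$\mathcal D_k=\theta_k+\{\Delta:\ |\Delta|\le2C_1r_k,\ |\Delta|_*\le2C_1R_k\}.$$
> 5. Return $\hat T=\nabla f_{\theta_K}$.

Each $\mathcal D_k$ is the intersection of a ball and a box with the same center, so projecting onto it is cheap.

### B. Approximation Bounds

The first bound relates the two coefficient norms to the functions they represent. Let $\tau=(\alpha_0-1)/(\alpha_0+d/2)$.

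**Lemma 2.** For every $\theta$, we have $\|v_\theta\|_{H^1}\le C|\theta|$. Moreover, if $|\theta|\le r$ and $|\theta|_*\le S$ with $0<r\le S$, then $\|\nabla^2v_\theta\|_\infty\le Cr^\tau S^{1-\tau}$.

Consequently, if $r_k$ shrinks much faster than $R_k$ grows, the changes in the Hessian over all stages are summable. This keeps the iterates in $\Theta$.

The next bound takes the place of strong convexity. An accurate map on $\Omega$ need not have coefficients close to any prescribed vector, since the representation is redundant and the data do not determine the potential outside $\Omega$. Nevertheless, a small error on $\Omega$ can be corrected by a small change of coefficients.

**Proposition 3.** There is a structural $C_1\ge1$ with the following property. Let $\Gamma=\{x:\operatorname{dist}(x,\partial\Omega)\le C_1h\}$. For every coefficient vector $\eta$, there is a coefficient vector $\Delta$ such that

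$$
|\Delta|\le C_1\|\nabla v_\eta\|_{L^2(P)},\qquad|\Delta|_*\le C_1|\eta|_*,\qquad
|\nabla v_\Delta-\nabla v_\eta|\le C_1h^\alpha|\eta|_*\mathbf 1_\Gamma\ \text{ on }\Omega .
$$

The second inequality loses a constant factor, which is why $R_k$ must grow. This growth would spoil the rate if the error in the third inequality were spread over $\Omega$. It is harmless because that error is confined to a layer of volume $O(h)$.

The last bound controls the effect of compression.

**Proposition 4.** For every $\theta\in\Theta$, the vector $\tilde G(\theta)$ can be computed in $O(|\mathcal Z|\log^2n)$ operations, and $|\tilde G(\theta)-G(\theta)|\le C/n$. In addition,

$$\Big|\sum_za_zf_\theta(z)-P_nf_\theta\Big|+\Big|\sum_zb_zf_\theta^*(z)-Q_nf_\theta^*\Big|\le Cn^{-2}.$$

### C. Risk and Running Time

**Theorem 5 (Minimax rate in linear time).** Under Assumptions 1 and 2, Algorithm 1 satisfies

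$$\mathbb E\|\hat T-T_0\|_{L^2(P)}^2\le C\,\varepsilon_n(\alpha)^2 .$$

It uses $O(n^{\gamma+\delta})$ memory, $O(1)$ operations per sample, and $O(n^{\gamma+\delta}\log^3n)=o(n)$ further operations. The output is the gradient of a smooth, strongly convex function and can be evaluated at any point in $O(1)$ operations.

The lower bound of [1] states that, for large enough $M$, every estimator has worst-case risk at least $c\max\{n^{-2\alpha/(2\alpha+d-2)},1/n\}$. It holds already when $P$ is uniform on a cube. Hence the risk in Theorem 5 is optimal for $d\ne2$.

The same lower bound shows that the running time is optimal. An algorithm that performs at most $n'$ operations reads at most $n'$ samples, so the bound applies to it with $n'$ in place of $n$. For $d\ge3$, the number of operations needed to reach root mean squared error $\epsilon$ from samples is therefore of exact order

$$\epsilon^{-2-(d-2)/\alpha}.$$

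The proof of Theorem 5 rests on a guarantee for one call of Descend. To state it, let $Z_i=\nabla f_0^*(Y_i)$. These unobserved points are i.i.d. with law $P$ and satisfy $Y_i=T_0(Z_i)$. Let $P_n'$ be their empirical measure, and define

$$\zeta_\mu=(P_n-P_n')\psi_\mu,\qquad e(\theta)=\|\nabla f_\theta-T_0\|_{L^2(P)}.$$

A *cell* is a cube $h(l+[0,1)^d)$ with $l\in\mathbb Z^d$. For $0<\xi\le1$, let $\mathcal G_\xi$ be the event that

$$|(P_n'-P)(p\mathbf 1_I)|\le\xi h^d\sup_I|p|$$

for every cell $I$ and every polynomial $p$ of degree at most $2m+2$ in each variable.

**Proposition 6.** We have $\mathbb P(\mathcal G_\xi^c)\le Cn\exp(-c\xi^2n^{1-\gamma})$. Furthermore, there are structural constants $L$ and $C_2$, independent of $t$ and $\xi$, such that the following holds on $\mathcal G_\xi$. For every compact convex $\mathcal D\subset\Theta$ of diameter at most $D$ and every $\theta'\in\mathcal D$, the output $\bar\theta$ of $\mathrm{Descend}(\mathcal D)$ satisfies

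$$
e(\bar\theta)^2\le C_2\Big[\Big(\frac1t+\xi\Big)D^2+\Big(|\zeta|+\frac1n\Big)D+(P+P_n')|\nabla f_{\theta'}-T_0|^2\Big].
$$

This bound holds simultaneously for all $\mathcal D$ and $\theta'$, so the same sample can be reused in every stage.

We next remove the need to know $\alpha$. For $d\le2$, the rate does not depend on $\alpha$, and it suffices to run Algorithm 1 with $\alpha_0$.

**Theorem 7 (Unknown smoothness).** Let $d\ge3$. There is a one-pass estimator using $O(n)$ operations and $O(n^{1-c})$ memory whose risk is at most $C\varepsilon_n(\alpha)^2$ whenever Assumptions 1 and 2 hold with some $\alpha\in[\alpha_0,\alpha_1]$.

**Corollary 8 (Transport cost).** Under Assumptions 1 and 2, one pass and $O(n)$ operations suffice to compute $\hat W$ with

$$\mathbb E|\hat W-W_2^2(P,Q)|\le C\big(n^{-1/2}+\varepsilon_n(\alpha)^2\big).$$

Thus accuracy $\epsilon$ is reached in $O(\epsilon^{-\max\{2,\,1+(d-2)/(2\alpha)\}})$ operations.

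## IV. Proofs of Approximation Bounds

We begin with Lemma 1, whose proof uses a standard gluing construction for convex functions.

**Proof of Lemma 1.** Let $\mathcal K$ be the closed convex hull of $\Omega$, and let $s=1/(4M)$. Then $\mathcal K+\mathbb B_{3s}\subset\tilde\Omega$. Normalize $\varphi$ to vanish at some point of $\Omega$. Mollifying an indicator gives a smooth cutoff $\chi$ that equals $1$ on $\mathcal K+\mathbb B_{2s}$ and is supported in $\mathcal K+\mathbb B_{3s}$, with $\|\chi\varphi\|_{\mathcal C^{\alpha+1}}\le C$.

Let $\mathcal W$ be an $s/(4M+6)$-net of the unit sphere of structural size. Define

$$
p_w(x)=\langle x,w\rangle-\max_{y\in\mathcal K}\langle y,w\rangle+\frac{s}{2M^2}(|x|^2-M^2),\qquad H=\sum_{w\in\mathcal W}\max\{p_w,0\}^{m+1}.
$$

The function $H$ is convex and $m$ times continuously differentiable, and it vanishes on $\mathcal K$.

Suppose that $x\in\mathbb B_{M+3}$ and $\operatorname{dist}(x,\mathcal K)\ge2s$. The first two terms of $p_w(x)$ sum to at least $2s$ for some unit vector $w$, and their sum is $(2M+3)$-Lipschitz in $w$. The third term is at least $-s/2$. Hence $p_w(x)\ge s$ for some $w\in\mathcal W$, which gives $\nabla^2H(x)\succeq cI$. If instead $\operatorname{dist}(x,\mathcal K)<2s$, then $\chi\varphi=\varphi$ near $x$. Therefore, for a large structural $A$, the function $f_1=\chi\varphi+AH$ satisfies $\nabla^2f_1\succeq M^{-1}I$ on $\mathbb B_{M+3}$ and equals $\varphi$ on $\mathcal K$.

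Choose a structural $b\ge1+\sup_{\mathbb B_{M+3}}|f_1|$. Then $f_1-q\ge1$ on $\mathbb B_M$, and $f_1-q\le-1$ when $M+2\le|x|\le M+3$. Let $\sigma$ be a smooth convex function with $\sigma(y)=\max\{y,0\}$ for $|y|\ge1$. Set $u_0=\sigma(f_1-q)$ on $\mathbb B_{M+3}$ and $u_0=0$ elsewhere. Then $f_0=f_1$ on $\mathbb B_M$, and on $\mathbb B_{M+3}$,

$$\nabla^2f_0=\sigma'\nabla^2f_1+(1-\sigma')\nabla^2q+\sigma''\,\nabla(f_1-q)\nabla(f_1-q)^{\mathsf T}\succeq M^{-1}I,$$

because $0\le\sigma'\le1$ and $\sigma''\ge0$. Outside this ball, $\nabla^2f_0=2bI$. The upper bounds on $\nabla^2f_0$ and $\|u_0\|_{\mathcal C^{\alpha+1}}$ follow from the chain rule. ∎

**Proof of Lemma 2.** Let $\theta^{(j)}$ be the level-$j$ part of $\theta$, and let $w_j=v_{\theta^{(j)}}$. The supports within one level have bounded overlap. Hence, for $0\le i\le m$,

$$
\|\nabla^iw_j\|_2\le C2^{j(i-1)}|\theta^{(j)}|,\qquad\|\nabla^iw_j\|_\infty\le C2^{j(d/2-1+i)}\max_l|\theta_{j,l}|.\tag{4}
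$$

For $i\le j$, integration by parts gives

$$\Big|\int\langle\nabla w_i,\nabla w_j\rangle\Big|\le C\|\nabla^2w_i\|_2\|w_j\|_2\le C2^{i-j}|\theta^{(i)}||\theta^{(j)}|.$$

Summing over $i$ and $j$ yields $\|\nabla v_\theta\|_2^2\le C|\theta|^2$. The case $i=0$ of (4) gives $\|v_\theta\|_2\le C|\theta|$.

For the second claim, (4) implies

$$\|\nabla^2v_\theta\|_\infty\le C\sum_{j\ge0}\min\{r2^{j(d/2+1)},\,S2^{-j(\alpha_0-1)}\}.$$

The two geometric sequences cross where $2^{j(\alpha_0+d/2)}=S/r$, and their common value there is $r^\tau S^{1-\tau}$. ∎

Before proving Proposition 3, we recall the local spline projectors (see, e.g., [19]). Let $V_j$ be the space of all locally finite combinations of the functions $B(2^j\cdot-l)$. These spaces are nested and contain the polynomials of degree at most $m+1$ in each variable. The integer translates of $B$ that do not vanish on $(0,1)^d$ form a basis for these polynomials on that cube. Hence there is a polynomial $\tilde B$ with $\int_{[0,1]^d}\tilde B(x)B(x-l)\,dx=\mathbf 1\{l=0\}$. Define

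$$
c_{j,l}(g)=\int_{[0,1]^d}g(2^{-j}(l+x))\tilde B(x)\,dx,\qquad\Pi_jg=\sum_lc_{j,l}(g)B(2^j\cdot-l).
$$

The operator $\Pi_j$ is a projector onto $V_j$, and it is bounded on $L^2$ and $L^\infty$ uniformly in $j$. It is also local: near a point $x$, the function $\Pi_jg$ depends only on the values of $g$ within distance $C2^{-j}$ of $x$. Subtracting the Taylor polynomial of $g$ at $x$, which $\Pi_j$ reproduces, gives

$$\|\nabla^i(g-\Pi_jg)\|_\infty\le C2^{-j(s-i)}\|g\|_{\mathcal C^s}\qquad(0\le i\le2<s\le m).\tag{5}$$

Similarly, the Bramble–Hilbert lemma gives $\|g-\Pi_jg\|_2\le C4^{-j}\|\nabla^2g\|_2$. Apply this to the frequencies of $g$ below $2^j$, and use $L^2$-boundedness for the rest. We obtain

$$
\sum_{j\ge0}4^j\|g-\Pi_jg\|_2^2\le C\int\sum_{j\ge0}4^j\min\{1,16^{-j}|\omega|^4\}\,|\hat g(\omega)|^2\,d\omega\le C\|g\|_{H^1}^2.\tag{6}
$$

For $g$ supported in $\mathbb B_{M+2}$, define a coefficient vector $\mathrm Ag$ by

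$$(\mathrm Ag)_{j,l}=2^{-j(d/2-1)}c_{j,l}\big((\Pi_j-\Pi_{j-1})g\big),\qquad\Pi_{-1}=0.$$

By locality, our index set contains all the nonzero coefficients on levels $j\le J$. Thus $v_{\mathrm Ag}=\Pi_Jg$, and the truncation of $\mathrm Ag$ at level $j$ represents $\Pi_jg$. We also have $\sum_lc_{j,l}(v)^2\le C2^{jd}\|v\|_2^2$ and $|c_{j,l}(v)|\le C\|v\|_\infty$. Together with (6), these give

$$
|\mathrm Ag|\le C\|g\|_{H^1},\qquad|\mathrm Ag|_*\le C\max_{j\le J}2^{j(\alpha+1)}\|(\Pi_j-\Pi_{j-1})g\|_\infty.\tag{7}
$$

**Proof of Proposition 3.** Let $w=v_\eta$ and $S=|\eta|_*$. Define

$$g=\mathrm E\big((w-\bar w)|_\Omega\big),\qquad\Delta=\mathrm Ag.$$

The first claim follows from

$$|\Delta|\overset{(a)}\le C\|g\|_{H^1}\overset{(b)}\le C\|\nabla w\|_{L^2(\Omega)}\overset{(c)}\le C\|\nabla w\|_{L^2(P)},$$

where (a) is (7), (b) uses (D2) and (D1), and (c) uses the lower bound on the density.

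Next, split $w=\sum_{i\le J}w_i$ by level. Then $g=\sum_{i\le J}g_i$, where $g_i=\mathrm E((w_i-\bar w_i)|_\Omega)$. By (4) and (D2),

$$\|g_i\|_\infty\le CS2^{-i(\alpha+1)},\qquad\|g_i\|_{\mathcal C^m}\le CS2^{i(m-\alpha-1)}.$$

Use (5) for the levels $i<j$, and boundedness of the projectors for the others. Since $m-\alpha-1\ge1$,

$$
\|(\Pi_j-\Pi_{j-1})g\|_\infty\le CS\Big(\sum_{i<j}2^{-jm}2^{i(m-\alpha-1)}+\sum_{i\ge j}2^{-i(\alpha+1)}\Big)\le CS2^{-j(\alpha+1)}.
$$

By (7), this proves the second claim.

Finally, $v_\Delta=\Pi_Jg$, and $\nabla g=\nabla w$ on $\Omega$. Therefore (5) shows that, on $\Omega$,

$$|\nabla v_\Delta-\nabla w|\le CS\sum_{i\le J}2^{-J(m-1)}2^{i(m-\alpha-1)}\le CSh^\alpha .$$

If $x\in\Omega\setminus\Gamma$, then $g$ agrees with $w-\bar w\in V_J$ on the ball of radius $C_1h$ about $x$. For large $C_1$, locality and the projector property give $\Pi_Jg=w-\bar w$ near $x$. The error thus vanishes at $x$. ∎

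**Proof of Proposition 4.** Let $\mathrm Ig=\sum_zg(z)\ell_z$ be the patchwise interpolant of $g$. By (2),

$$\sum_za_zg(z)=P_n\mathrm Ig,\qquad\sum_zb_zg(z)=Q_n\mathrm Ig.$$

The degree is fixed, so $\sum_z|\ell_z|\le C$ pointwise, and hence $\sum_z|b_z|\le C$. Subtracting a Taylor polynomial of degree $m-2$ on each patch gives

$$\sup_{[-M,M]^d}|g-\mathrm Ig|\le C(h')^{m-1}\|\nabla^{m-1}g\|_\infty\le Cn^{-2}h^{m-1}\|\nabla^{m-1}g\|_\infty,\tag{8}$$

where the last step uses $\delta(m-1)/d\ge2$.

We now bound the derivatives of the integrands. On each cell, the entries of $\nabla^2f_\theta$ are polynomials of bounded degree and are at most $4\kappa$ in absolute value. By Markov's inequality for polynomials, the rescaled function $\tilde f(x)=h^{-2}f_\theta(hx)$ has derivatives of orders $2,\dots,m$ bounded by $C$. Its Hessian is at least $(4\kappa)^{-1}I$. By the inverse function theorem, $U=(\nabla\tilde f)^{-1}$ has derivatives of orders $1,\dots,m-1$ bounded by $C$.

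Since $\nabla f_\theta^*(y)=hU(y/h)$, we have

$$\psi_{j,l}(\nabla f_\theta^*(y))=2^{j(d/2-1)}B\big(2^jh\,U(y/h)-l\big),\qquad2^jh\le1.$$

Consequently, the derivatives of order $m-1$ of $\psi_\mu$ and of $\psi_\mu\circ\nabla f_\theta^*$ are at most $Ch^{-d/2}h^{1-m}$. Those of $f_\theta$ and $f_\theta^*$ are at most $Ch^{3-m}$, so (8) proves the last claim of the proposition.

By (8), interpolation changes each coordinate of $G(\theta)$ by at most $Ch^{-d/2}n^{-2}$. The same bound holds for the effect of replacing $\nabla f_\theta^*(z)$ by $x_z$, because $\|\nabla\psi_\mu\|_\infty\le Ch^{-d/2}$. There are $O(h^{-d})$ coordinates, so

$$|\tilde G(\theta)-G(\theta)|\le Ch^{-d}n^{-2}\le C/n.$$

To compute $x_z$, run gradient descent from the origin on $x\mapsto f_\theta(x)-\langle x,z\rangle$. The condition number is at most $16\kappa^2$ and the minimizer has norm at most $C$, so $O(\log n)$ steps suffice. Each step costs $O(\log n)$ operations, since only $O(J+1)$ of the functions $\psi_\mu$ have a given point in their support. ∎

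## V. Proofs of Risk and Running Time Bounds

For $\theta\in\Theta$, define the Fenchel–Young gap

$$\mathsf{gap}_\theta(x,y)=f_\theta(x)+f_\theta^*(y)-\langle x,y\rangle=\sup_w\{\langle w,y\rangle-f_\theta(x+w)+f_\theta(x)\}.$$

Inserting the quadratic upper and lower bounds for $f_\theta(x+w)$ gives

$$\frac1{8\kappa}|y-\nabla f_\theta(x)|^2\le\mathsf{gap}_\theta(x,y)\le2\kappa|y-\nabla f_\theta(x)|^2.\tag{9}$$

**Proof of Proposition 6.** We proceed in four steps.

*Step 1: The event $\mathcal G_\xi$.* Rescale a cell $I$ to the unit cube, and let $p$ be a monomial in the rescaled coordinates. Then $|p\mathbf 1_I|\le1$ and $P(p^2\mathbf 1_I)\le Mh^d$. By Bernstein's inequality, $|(P_n'-P)(p\mathbf 1_I)|\le c\xi h^d$ except with probability $2\exp(-c'\xi^2nh^d)$.

A polynomial of bounded degree has coefficients of total size at most $C$ times its supremum on the unit cube. Moreover, only $O(h^{-d})$ cells meet $\Omega$. A union bound and (1) therefore prove the probability estimate.

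From now on, assume that $\mathcal G_\xi$ holds. Equivalence of norms on polynomials and Lemma 2 give

$$\sum_Ih^d\sup_I|\nabla v_\Delta|^2\le C\|\nabla v_\Delta\|_2^2\le C|\Delta|^2.\tag{10}$$

Hence, for every cell $I$ and every $\Delta$,

$$P_n'(I)\le(M+1)h^d,\qquad\big|(P_n'-P)|\nabla v_\Delta|^2\big|\le C\xi|\Delta|^2.\tag{11}$$

*Step 2: Smoothness of $F$.* Let $\theta,\theta+\Delta\in\Theta$, and put $x_i=\nabla f_\theta^*(Y_i)$. Then

$$f_{\theta+\Delta}^*(Y_i)=f_\theta^*(Y_i)-v_\Delta(x_i)+\mathsf{gap}_{\theta+\Delta}(x_i,Y_i),$$

and $Y_i-\nabla f_{\theta+\Delta}(x_i)=-\nabla v_\Delta(x_i)$.

The map $\nabla f_0^*\circ\nabla f_\theta$ is $4\kappa^2$-Lipschitz and sends $x_i$ to $Z_i$. The image of any cell thus meets $O(1)$ cells. By (11), each cell contains at most $Cnh^d$ of the points $x_i$. Combining this with (9) and (10), we obtain a structural $L$ such that

$$0\le F(\theta+\Delta)-F(\theta)-\langle G(\theta),\Delta\rangle\le\frac{2\kappa}n\sum_i|\nabla v_\Delta(x_i)|^2\le\frac L2|\Delta|^2.\tag{12}$$

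*Step 3: Optimization error.* If $\theta^+$ is the iterate following $\theta$, then

$$
\begin{aligned}
F(\theta^+)-F(\theta')&\overset{(a)}\le\langle G(\theta),\theta^+-\theta'\rangle+\frac L2|\theta^+-\theta|^2\\
&\overset{(b)}\le\langle\tilde G(\theta),\theta^+-\theta'\rangle+\frac L2|\theta^+-\theta|^2+\frac{CD}n\\
&\overset{(c)}\le\frac L2\big(|\theta-\theta'|^2-|\theta^+-\theta'|^2\big)+\frac{CD}n.
\end{aligned}
$$

Here (a) uses both sides of (12), and (b) uses Proposition 4. Step (c) uses the optimality condition $\langle\tilde G(\theta)+L(\theta^+-\theta),\theta'-\theta^+\rangle\ge0$ of the projection. Telescoping and convexity of $F$ give

$$F(\bar\theta)-F(\theta')\le\frac{LD^2}{2t}+\frac{CD}n.\tag{13}$$

*Step 4: Error of the map.* Since $Y_i=T_0(Z_i)$, the definition of the gap gives the identity

$$F(\theta)=\langle\zeta,\theta\rangle+\frac1n\sum_i\mathsf{gap}_\theta(Z_i,T_0(Z_i))+(\text{a term independent of }\theta).$$

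Substituting this into (13) and applying (9) yields

$$
\frac1{8\kappa}P_n'|\nabla f_{\bar\theta}-T_0|^2\le\frac{LD^2}{2t}+\frac{CD}n+|\zeta|D+2\kappa P_n'|\nabla f_{\theta'}-T_0|^2.\tag{14}
$$

Let $v=v_{\bar\theta-\theta'}$. By the triangle inequality and (11),

$$
\begin{aligned}
e(\bar\theta)^2&\le2e(\theta')^2+2P|\nabla v|^2\\
&\le2e(\theta')^2+2P_n'|\nabla v|^2+C\xi D^2\\
&\le2e(\theta')^2+4P_n'|\nabla f_{\bar\theta}-T_0|^2+4P_n'|\nabla f_{\theta'}-T_0|^2+C\xi D^2.
\end{aligned}
$$

Inserting (14) completes the proof. ∎

We now prove the main theorem. The remaining constants are chosen in the order $R$, $\lambda$, $r_0$, $j_0$, $\mathcal N$, and finally $t$ and $\xi$.

**Proof of Theorem 5.** Let $\theta^\circ=\mathrm Au_0$. By Lemma 1, (5), and (7), there are structural $R,C_0\ge1$ with

$$|\theta^\circ|_*\le R,\qquad\|\nabla f_{\theta^\circ}-\nabla f_0\|_\infty\le C_0h^\alpha.\tag{15}$$

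*Step 1: The schedule.* Let $\Lambda=1+2C_1$, and set $\lambda=\max\{\Lambda^{2\alpha_1},(2\Lambda)^{1/\tau}\}$. We will take $r_0\le1$. For $k<K$, we have $r_k>h^\alpha$, and so $\lambda^k\le h^{-\alpha_1}$. It follows that

$$R_k^2\,h=R^2\Lambda^{2k}h\le R^2\lambda^{k/\alpha_1}h\le R^2.\tag{16}$$

By Lemma 2, any move from $\theta_k$ within $\mathcal D_k$ changes the Hessian in operator norm by at most

$$Cr_k^\tau R_k^{1-\tau}\le Cr_0^\tau R(\Lambda/\lambda^\tau)^k\le Cr_0^\tau R\,2^{-k}.$$

Choose $r_0$ so that these bounds sum to at most $1/(4\kappa)$.

*Step 2: Feasibility.* Let $\theta^{\rm c}$ be the truncation of $\theta^\circ$ to levels $j\le j_0$. By (5), we can choose a structural $j_0$ such that

$$\sup_x\|\nabla^2f_{\theta^{\rm c}}(x)-\nabla^2f_0(x)\|_{\rm op}\le\frac1{4\kappa},\qquad2C_2\|\nabla f_{\theta^{\rm c}}-\nabla f_0\|_\infty^2\le\frac{r_0^2}2.\tag{17}$$

Then $\theta^{\rm c}\in\mathcal D_{\rm init}$. We also have $0\in\mathcal D_{\rm init}$, because $\nabla^2q=\nabla^2f_0$ far from the origin.

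For $\theta$ supported on levels $j\le j_0$ with $|\theta|_*\le R$, the function $v_\theta$ has third derivatives bounded by $C$ and vanishes outside a fixed cube. Let $\mathcal N$ be a fine enough net of the product of this cube with the unit sphere. Then (3) implies

$$(2\kappa)^{-1}I\preceq\nabla^2f_\theta\preceq2\kappa I\quad\text{on }\mathbb R^d\qquad\text{for all }\theta\in\mathcal D_{\rm init}.$$

By Step 1, every $\mathcal D_k$ is therefore contained in $\Theta$. Induction on $k$ also gives $|\theta_k|_*\le R_k$. These statements hold for every sample. In particular, we always have $e(\theta_K)\le C$.

*Step 3: Initialization.* Assume from now on that $\mathcal G_\xi$ holds, and let $\nu=|\zeta|+h^\alpha$. The diameter of $\mathcal D_{\rm init}$ is at most $C$. Proposition 6 with $\theta'=\theta^{\rm c}$, together with (1) and (17), gives

$$e(\theta_0)^2\le C(1/t+\xi+\nu)+r_0^2/2.$$

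Thus there is a structural $c_0$ such that $e(\theta_0)\le r_0$ whenever $1/t$, $\xi$, and $\nu$ are all at most $c_0$.

*Step 4: Contraction.* We claim that there is a structural $C_3\ge C_0$ such that, for $k<K$,

$$e(\theta_k)\le r_k\ \text{ and }\ r_k\ge C_3\nu\quad\Longrightarrow\quad e(\theta_{k+1})\le r_{k+1}.\tag{18}$$

Let $\eta=\theta^\circ-\theta_k$. By (15),

$$\|\nabla v_\eta\|_{L^2(P)}\le r_k+C_0h^\alpha\le2r_k,\qquad|\eta|_*\le2R_k.$$

Let $\Delta$ be given by Proposition 3. Then $\theta'=\theta_k+\Delta$ lies in $\mathcal D_k$, and on $\Omega$,

$$|\nabla f_{\theta'}-T_0|\le|\nabla f_{\theta^\circ}-T_0|+|\nabla v_\Delta-\nabla v_\eta|\le Ch^\alpha(1+R_k\mathbf 1_\Gamma).$$

By (D3), the cells that meet $\Gamma$ have total volume at most $Ch$. So $(P+P_n')(\Gamma)\le Ch$ by Assumption 1 and (11). Using (16), we obtain

$$(P+P_n')|\nabla f_{\theta'}-T_0|^2\le Ch^{2\alpha}(1+R_k^2h)\le Ch^{2\alpha}.$$

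Proposition 6 with $D=4C_1r_k$ now gives

$$
e(\theta_{k+1})^2\le C_4\Big[\Big(\frac1t+\xi\Big)r_k^2+\nu r_k+\nu^2\Big]\le C_4\Big(\frac1t+\xi+\frac2{C_3}\Big)r_k^2,
$$

where $C_4$ does not depend on $t$, $\xi$, or $C_3$. Choose each of $t$, $1/\xi$, and $C_3$ to be at least $\max\{4C_4\lambda^2,1/c_0,C_0\}$. The right side is then at most $r_k^2/\lambda^2$, which proves (18).

*Step 5: The risk.* Suppose that $\nu\le c_0$. Let $k$ be the first index at which $k=K$ or $r_k<C_3\nu$. Steps 3 and 4 give $e(\theta_k)\le r_k$. In either case $r_k\le C_3\nu$, since $r_K\le h^\alpha$. The remaining stages move the iterate by at most

$$|\theta_K-\theta_k|\le2C_1\sum_{i\ge k}r_i\le4C_1r_k.$$

Lemma 2 then yields

$$e(\theta_K)\le C(|\zeta|+h^\alpha)\qquad\text{on }\mathcal G_\xi.\tag{19}$$

If $\nu>c_0$, then (19) holds as well, because $e(\theta_K)\le C$.

By bounded overlap within each level,

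$$\mathbb E|\zeta|^2\le\frac2n\sup_x\sum_\mu\psi_\mu(x)^2\le\frac Cn\sum_{j=0}^J2^{j(d-2)}\le C\varepsilon_n(\alpha)^2.\tag{20}$$

Proposition 6 gives $\mathbb P(\mathcal G_\xi^c)\le Cn^{-2}$. The risk bound follows from (1), (19), and (20).

*Step 6: The cost.* Each sample is assigned to its patch and updates its weights in $O(1)$ operations. After the pass, there are $t(K+1)=O(\log n)$ gradient steps. By Proposition 4, each gradient costs $O(n^{\gamma+\delta}\log^2n)$ operations.

Projection onto $\mathcal D_{\rm init}$ is a quadratic program of constant size, which can be solved by enumerating active sets. For $\mathcal D_k$, translate the center to the origin, and let $\operatorname{clip}$ denote coordinatewise projection onto the box. By the Lagrange conditions, the projection of $y$ is $\operatorname{clip}(sy)$, where $s$ is the largest number in $[0,1]$ with $|\operatorname{clip}(sy)|\le2C_1r_k$. The function $s\mapsto|\operatorname{clip}(sy)|^2$ is nondecreasing and piecewise quadratic. Sorting its breakpoints finds $s$ in $O(n^\gamma\log n)$ operations.

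Finally, the two-scale relation for B-splines rewrites $v_{\theta_K}$ in the level-$J$ basis in $O(n^\gamma)$ operations. Each evaluation of $\hat T$ then involves $O(1)$ terms. The memory is dominated by the $O(n^{\gamma+\delta})$ weights. ∎

Next, we prove Theorem 7 using Lepski's method [20].

**Proof of Theorem 7.** Let $\mathcal A=\{\alpha_0+i/\log n:i=0,1,\dots\}\cap[\alpha_0,\alpha_1]$. Store

$$n_1=\lceil\varepsilon_n(\alpha_1)^{-2}\log^2n\rceil=O(n^{1-c})$$

of the points $X_i$ as a validation set. Compress $n-n_1\ge n/2$ other samples from each distribution, using the patch size for $\alpha_0$. These patches are fine enough for every $\beta\in\mathcal A$. From this single set of weights, run Algorithm 1 with each smoothness parameter $\beta\in\mathcal A$ to obtain $\hat T_\beta$.

The proof of (19) uses the smoothness of $T_0$ only through the Hölder norm of $u_0$. It therefore applies to every $\beta\le\alpha$ in $\mathcal A$.

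To bound $|\zeta|$ with high probability, we use Talagrand's inequality [21]. If $\bar V$ is the mean of $n$ i.i.d. centered random vectors with $|V|\le H$ and $\sup_{|\theta|\le1}\mathbb E\langle V,\theta\rangle^2\le s^2$, then with probability at least $1-e^{-x}$,

$$|\bar V|\le2\mathbb E|\bar V|+C\big(s\sqrt{x/n}+Hx/n\big).$$

Apply this with $x=2\log n$ to the centered vectors $(\psi_\mu(X_i)-P\psi_\mu)_\mu$, and likewise to the $Z_i$. Lemma 2 gives $s\le C$. The calculation in (20) gives $H\le C\sqrt n\,\varepsilon_n(\beta)$ and $\mathbb E|\bar V|\le C\varepsilon_n(\beta)$. Since $d\ge3$, we also have $\sqrt{\log n/n}\le C\varepsilon_n(\beta)$. Hence there is a structural $C_5$ such that, with probability at least $1-C/n$,

$$\|\hat T_\beta-T_0\|_{L^2(P)}\le C_5\varepsilon_n(\beta)\qquad\text{for all }\beta\in\mathcal A\text{ with }\beta\le\alpha.\tag{21}$$

Let $N_{\beta\beta'}=P|\hat T_\beta-\hat T_{\beta'}|^2$, and let $\hat N_{\beta\beta'}$ be its empirical version on the validation set. The integrands are nonnegative, bounded by $C$, and independent of that set. By Bernstein's inequality, with probability at least $1-C/n$, all pairs satisfy

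$$\hat N_{\beta\beta'}\le2N_{\beta\beta'}+\varepsilon_n(\alpha_1)^2,\qquad N_{\beta\beta'}\le2\hat N_{\beta\beta'}+\varepsilon_n(\alpha_1)^2.\tag{22}$$

Return $\hat T_{\hat\beta}$, where $\hat\beta$ is the largest element of $\mathcal A$ such that

$$\hat N_{\hat\beta\beta}\le(8C_5^2+1)\,\varepsilon_n(\beta)^2\qquad\text{for all }\beta\in\mathcal A\text{ with }\beta\le\hat\beta.$$

Let $\beta_*$ be the largest element of $\mathcal A$ not exceeding $\alpha$. When (21) and (22) hold, $\beta_*$ passes this test, so $\hat\beta\ge\beta_*$. The test and (22) then give $N_{\hat\beta\beta_*}\le C\varepsilon_n(\beta_*)^2$. By (21),

$$\|\hat T_{\hat\beta}-T_0\|_{L^2(P)}\le C\varepsilon_n(\beta_*)\le C\varepsilon_n(\alpha),$$

where the last step uses $\alpha-\beta_*\le1/\log n$. The failure events contribute $O(1/n)$ to the risk.

The $O(\log n)$ runs cost $O(n^{\gamma(\alpha_0)+\delta}\log^4n)$ operations, and validation costs $O(n_1\log^2n)$. Both are $o(n)$, and the memory is $O(n^{1-c})$. ∎

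**Proof of Corollary 8.** Run Algorithm 1 on half of the data to obtain $f=f_{\theta_K}$. Compute separate weights $a_z',b_z'$ from the other half, and set

$$\hat W=\sum_za_z'\big(|z|^2-2f(z)\big)+\sum_zb_z'\big(|z|^2-2\langle x_z,z\rangle+2f(x_z)\big).$$

By (9), $\langle x_z,z\rangle-f(x_z)$ is within $Cn^{-4}$ of $f^*(z)$. Interpolation reproduces $|z|^2$ exactly. By Proposition 4, $\hat W$ is therefore within $Cn^{-2}$ of the empirical version, on the second half, of

$$P(|\cdot|^2-2f)+Q(|\cdot|^2-2f^*)=W_2^2(P,Q)-2\int\mathsf{gap}_{\theta_K}(x,T_0(x))\,dP(x).$$

The integrands on the left are bounded and independent of the second half, so the expected sampling error is $O(n^{-1/2})$. By (9) and Theorem 5, the last integral is nonnegative and has expectation $O(\varepsilon_n(\alpha)^2)$. ∎

## VI. Conclusion

We showed that a smooth optimal transport map in fixed dimension can be estimated in one pass, with linear time and sublinear memory. For $d\ne2$, the risk and the running time are both optimal up to constants. For $d=2$, the risk is within a factor of $\log n$ of the lower bound in [1]. These guarantees hold for every $\alpha>1$, for discontinuous densities, and for unknown supports.

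The results are asymptotic in $n$ and are stated for unit-cost real arithmetic. Our constants grow at least exponentially with $d$ and deteriorate as $\alpha\downarrow1$, and the tuning requires upper bounds on $M$ and $C_\Omega$. We make no claim about practical performance. Natural next questions are to choose the trust regions from the data, to treat unbounded supports, and to find the best possible dependence on the dimension.
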